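# Stochastic Average Newton Can Diverge for Every Step Size in (0,1], and Its Best Tuning Has Worst-Case Complexity $n+n^{1/3}\kappa$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Average Newton method (SAN) and its variant SANA are incremental second order methods for finite sums. Their authors asked whether the analysis can be brought closer to the rates of variance reduced gradient methods. We determine how close it can get. Suppose that the $n$ terms are $C^2$, $\mu$-strongly convex and $L$-smooth, and that $n$ and $\kappa=L/\mu$ exceed an absolute constant. We prove that both methods have a stability threshold at $L\asymp(\mu+1/n)^{1/3}$. Below it, the default parameters give global linear convergence. Above it, the worst-case mean squared error has a positive exponential growth rate for every step size in $(0,1]$ and every averaging probability, even on two-dimensional regularized generalized linear models. With the best constant parameters and the best rescaling of the objective, the worst-case complexity is therefore $\Theta(n+n^{1/3}\kappa)$ iterations per digit. Deleting the Hessian from SAN improves this to $O(n+\kappa)$. We also give one explicit real analytic problem on which both methods diverge in mean square for all step sizes in $(0,1]$.

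## 1 Introduction

We study the finite sum problem

$$
w^*=\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$

where each $f_i$ is $\mu$-strongly convex and $L$-smooth. Write $\kappa=L/\mu$. With suitable parameters, SAG, SVRG and SAGA gain one digit of accuracy every $O(n+\kappa)$ iterations (Schmidt et al., 2017; Johnson and Zhang, 2013; Defazio et al., 2014).

Chen et al. (2022) introduced SAN and SANA to obtain similar performance without tuning. Both methods use the gradient and the Hessian of one sampled term, and SAN performs well on logistic regression with step size $\gamma=1$. Their Theorem 4.9 gives a contraction factor $1-\gamma\rho$, with $\rho$ proportional to $n^{-3}$. It relies on their Assumption 4.4, an inequality between surrogate functions along the iterates, which is not derived from properties of the $f_i$. They suggest that the analysis may not be tight, and list as an open direction a rate closer to those of SAG and SVRG. This leads to our objective.

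> **Objective 1.** Find the best linear rate that any analysis of SAN or SANA can deduce from smoothness and strong convexity, allowing the step size, the averaging probability and the scale of the objective to be tuned.

General lower bounds do not settle this. The bound of Arjevani and Shamir (2017) for a broad class of second order methods has order $n+\sqrt{n\kappa}$, which Point-SAGA attains with exact proximal steps (Defazio, 2016). Since $n+\sqrt{n\kappa}=O(n+\kappa)$, it cannot separate SAN from SVRG. We know of no published lower bound that does.

The obstruction we find is the correlation between the sampled Hessian and the sampled gradient. A preconditioner that depends on the sample is known to make Adam fail (Reddi et al., 2018). Mutný (2016) observed numerical instability when gradient and Hessian estimates share a sample. In our setting variance reduction removes the bias at the solution, so the question is whether the solution is stable. Our main theorem has the same form as that of Goujaud et al. (2023) for the heavy-ball method: each tuning is either slow or not convergent.

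Our contributions are the following. The first two assume $n,\kappa\ge10^6$ and constant parameters, with $\gamma\in(0,1]$.

- We locate the stability threshold up to a constant factor. If $L\le\frac1{10}(\mu+1/n)^{1/3}$, the default parameters give global linear convergence. If $L\ge60(\mu+1/n)^{1/3}$, the worst-case mean squared error is unbounded for all parameters.
- We show that optimally tuned and rescaled SAN and SANA have worst-case complexity $\Theta(n+n^{1/3}\kappa)$. When $\kappa=n$, this is $n^{1/3}$ passes over the data per digit, where SVRG needs $O(1)$.
- We construct a single real analytic problem in the plane on which both methods diverge in mean square for every $\gamma\in(0,1]$. Hence Assumption 4.4 of Chen et al. cannot be dropped, however small the step size.

Section 2 recalls the methods and defines their worst-case rate. Section 3 presents the divergent examples. Section 4 gives the matching convergence theory and the main theorem. All proofs are in the Appendix. We work under the following assumption.

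> **Assumption 1.1.** We have $n\ge2$, each $f_i$ is $C^2$, and $\mu I\preceq\nabla^2f_i(w)\preceq LI$ for all $w$, with $\mu>0$.

We denote this class of problems by $\mathcal F(\mu,L)$ and set

$$
\nu=\mu+\frac1n .
$$

## 2 Function splitting methods and their worst-case rate

### 2.1 SAN and SANA

Both methods store $w$ and a table $\alpha_1,\dots,\alpha_n\in\mathbb R^d$ with mean $\bar\alpha$. A *Newton step* with step size $\gamma\in(0,1]$ draws $j$ uniformly, independently of the past, and performs

$$
u_j=\big(\delta I+\nabla^2f_j(w)\big)^{-1}\big(\nabla f_j(w)-\alpha_j\big),\qquad w\leftarrow w-\gamma u_j,\qquad \alpha_j\leftarrow\alpha_j+\gamma u_j. \tag{2}
$$

Algorithms 1 and 2 of Chen et al. (2022) can then be written as follows.

- **SAN** has $\delta=1$. With probability $\pi\in(0,1)$, an iteration is the *averaging step* $\alpha_i\leftarrow\alpha_i-\gamma\bar\alpha$ for all $i$. Otherwise it is a Newton step.
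- **SANA** has $\delta=1-1/n$ and starts with $\bar\alpha=0$. An iteration is a Newton step followed by $\alpha_i\leftarrow\alpha_i-\bar\alpha$ for all $i$. In formulas for SANA we put $\pi=0$.

The *default parameters* are $\gamma=1$ and, for SAN, $\pi=1/(n+1)$.

Because of the identity matrix in (2), multiplying all the $f_i$ by $t>0$ changes the iterates, although it changes neither $w^*$ nor $\kappa$. We treat this scale $t$ as a third parameter.

### 2.2 The worst-case rate

Let $\Delta_0=\|w^0-w^*\|^2+\sum_i\|\alpha_i^0-\nabla f_i(w^*)\|^2$.

> **Definition 2.1.** Fix the method and $n,\mu,L,\gamma,\pi$. Let $\mathcal E_k$ be the supremum of $\mathbb E\|w^k-w^*\|^2/\Delta_0$ over all problems in $\mathcal F(\mu,L)$, in any dimension, and all starting points with $\alpha^0=0$ and $\Delta_0>0$. The *rate* is $\varrho=\limsup_k\mathcal E_k^{1/k}$. The *complexity* $\mathcal N(\mu,L;\gamma,\pi)$ is $1/\log(1/\varrho)$ if $\varrho<1$, and $+\infty$ otherwise.

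Any guarantee $\mathbb E\|w^k-w^*\|^2\le Ce^{-k/T}\Delta_0$, with $C$ and $T$ depending only on $n,\mu,L,\gamma,\pi$, must have $T\ge\mathcal N$.

**Table 1.** Worst-case iterations per digit, for $n,\kappa\ge10^6$.

| Method | Setting | Complexity |
|---|---|---|
| SAG, SVRG, SAGA | tuned | $O(n+\kappa)$ |
| SAN, SANA | $L\ge60\nu^{1/3}$, any $\gamma,\pi$ | $+\infty$ |
| SAN, SANA | $L\le\nu^{1/3}/10$, default parameters | $\Theta(n+1/\mu)$ |
| SAN, SANA | best $\gamma,\pi$ and scale | $\Theta(n+n^{1/3}\kappa)$ |
| SAN without the Hessian | default parameters, rescaled | $O(n+\kappa)$ |

## 3 Divergence for every step size

### 3.1 Regularized generalized linear models

Following Chen et al., a *regularized generalized linear model* (GLM) has

$$
f_i(w)=\phi_i(\langle a_i,w\rangle)+\sum_{l=1}^dR_l(w_l),\qquad \phi_i''>0,\quad R_l''>0.
$$

For these problems a Newton step costs $O(d)$ operations.

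> **Theorem 3.1.** Suppose that
> $$
> 4\nu+\frac{L}{2n}\le\frac{L^3}{1600(4+L)^2}. \tag{3}
> $$
> Consider SAN or SANA with any $\gamma\in(0,1]$ and, for SAN, any $\pi\in(0,1)$. There exist $w^0\in\mathbb R^2\setminus\{0\}$ and, for each horizon $K$, a $C^\infty$ regularized GLM in $\mathcal F(\mu,L)$ with $\nabla f_i(0)=0$ for all $i$, such that the following holds. If $w^K$ is the $K$-th iterate on the $K$-th model, started from $w^0$ and $\alpha^0=0$, then
> $$
> \limsup_{K\to\infty}\|\mathbb E\,w^K\|^{1/K}\ge1+\frac{\gamma(1-\pi)}{n+1}.
> $$
> In particular $\varrho>1$.

Here is the intuition for the cube in (3). We arrange that $\nabla f_i(w)=A_iw$ and $\nabla^2f_i(w)=H_i$ at all visited points, with $H_i\ne A_i$. While the table is small, the mean direction is $-\frac1n\sum_i(I+H_i)^{-1}A_iw$. Each matrix in this sum has positive eigenvalues, but their average need not. For $L\le1$, the preconditioner can turn a gradient through an angle of order $L$. This creates a negative eigenvalue of order $L\cdot L^2$. It prevails when it exceeds both the strong convexity $\mu$ and the rate $1/n$ at which the table is refreshed.

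> **Remark 3.2.** The lower bound persists under any prescribed positive Lipschitz constant for the Hessians. Replacing $f_i$ by $c^2f_i(\cdot/c)$ and $w^0$ by $cw^0$ multiplies all iterates by $c$. It preserves $\mu$ and $L$ and divides the third derivatives, which are bounded, by $c$.

### 3.2 One problem for all step sizes

The models in Theorem 3.1 depend on the parameters and on the horizon. The next problem depends on neither, so a grid search over $\gamma$ and $\pi$ cannot repair it.

For $\tau\in\{\pm1\}$, define $\phi_\tau$ by $\phi_\tau(0)=\phi_\tau'(0)=0$ and

$$
\phi_\tau''(t)=\frac{400}{5+3\tau\cos t}-49\in[1,151].
$$

For $\sigma,\tau\in\{\pm1\}$ and $w=(x,y)$, let

$$
f_{\sigma,\tau}(x,y)=24\,(y+4\sigma\varepsilon x)^2+\phi_\tau(y+3\sigma\varepsilon x). \tag{4}
$$

These functions are real analytic, have Lipschitz Hessians, and are all minimized at $w^*=0$.

> **Theorem 3.3.** There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $n\ge\varepsilon^{-9}$ be a multiple of $4$, and take $n/4$ copies of each function (4). This problem lies in $\mathcal F(\varepsilon^2/2,200)$.
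>
> Start SAN or SANA from $\alpha^0=0$ and any $w^0=(x^0,y^0)$ with $x^0\ge\varepsilon^{-2}$ and $|y^0|\le\varepsilon x^0$. Let $w^k$ be the iterate after $k$ Newton steps, with any deterministic step sizes $\gamma_0,\gamma_1,\dots\in(0,1]$ and, for SAN, any $\pi\in(0,1)$. Put $t_k=\varepsilon^2\sum_{l<k}\gamma_l$. Then, for all $k$,
> $$
> \mathbb E\|w^k\|^2\ge e^{2t_k}(x^0)^2,\qquad \mathbb P\Big(\|w^k\|\ge\tfrac12e^{t_k}x^0\Big)\ge1-C\varepsilon t_k .
> $$

The mean squared error thus tends to infinity whenever $\sum_l\gamma_l=\infty$. The second bound shows that large growth is typical. For instance, with probability $1-O(\sqrt\varepsilon)$ the error is multiplied by a factor of order $e^{1/\sqrt\varepsilon}$. Translating the problem gives the same conclusion from the usual initialization $w^0=0$, $\alpha^0=0$.

## 4 Linear convergence rates and their limits

### 4.1 Linear convergence for a general preconditioner

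Our convergence theorem allows any preconditioner close to the identity, however it is correlated with the sample.

> **Theorem 4.1.** In (2), replace $(\delta I+\nabla^2f_j(w))^{-1}$ by any matrix $P_j$, possibly depending on the past, with $\|P_j-I\|\le\eta$. Suppose that
> $$
> n\ge10,\qquad L\le\tfrac1{200},\qquad\eta\le\tfrac1{200},\qquad\eta^2L\le\tfrac{\nu}{1000}.
> $$
> Let $N=n+1/\mu$. With the default parameters and $\bar\alpha^0=0$, both methods satisfy
> $$
> \mathbb E\|w^k-w^*\|^2\le4N\Big(1-\frac1{10N}\Big)^k\Delta_0. \tag{5}
> $$

Deleting the Hessian from SAN gives $\eta=0$. The Newton step is then the dual-free SDCA step of Shalev-Shwartz (2015), and averaging recenters a proximal subproblem, as in Frostig et al. (2015). After rescaling to $L=1/200$, Theorem 4.1 gives this variant the complexity $O(n+\kappa)$.

### 4.2 The complexity of SAN and SANA

For the actual methods $\eta$ is essentially $L$, which produces the condition $L^3\lesssim\nu$.

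> **Corollary 4.2.** If $n>200$ and $L\le\min\{1/200,\ \nu^{1/3}/10\}$, then SAN and SANA with the default parameters and $\bar\alpha^0=0$ satisfy (5).

Scaling the objective down therefore restores stability. It also decreases $\mu$, and this has a cost.

> **Proposition 4.3.** For both methods and all $\mu,L,\gamma,\pi$, we have $\mathcal N\ge(n+1/\mu)/6$.

Combining these results gives our main theorem.

> **Theorem 4.4.** Let $n\ge10^6$ and $\kappa\ge10^6$. The following hold for SAN and for SANA.
>
> 1. If $L\ge60\,\nu^{1/3}$, then $\varrho>1$ for every $\gamma\in(0,1]$ and every $\pi$.
> 2. If $L\le\nu^{1/3}/10$, then the default parameters give $\frac16(n+1/\mu)\le\mathcal N\le10(n+1/\mu)$.
> 3. Optimizing over the scale $t>0$, the step size $\gamma\in(0,1]$ and, for SAN, $\pi\in(0,1)$ gives
> $$
> \frac{n+n^{1/3}\kappa}{400}\;\le\;\inf_{t,\gamma,\pi}\mathcal N(t\mu,tL;\gamma,\pi)\;\le\;100\,(n+n^{1/3}\kappa).
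> $$

Thus SAN can match the bound $n+\kappa$ exactly when $\kappa=O(n^{2/3})$. For $\kappa\ge n$, using the sampled Hessian costs a factor of order $n^{1/3}$ relative to that bound.

## 5 Conclusion

On smooth strongly convex sums with $n$ and $\kappa$ large, the best possible guarantee for SAN and SANA is $n+n^{1/3}\kappa$. Attaining it requires a suitable scale for the objective. Reducing the step size is no substitute for this choice. We did not optimize the constants, and the following questions remain open.

- Our hard GLMs have specially built losses and a non-quadratic regularizer. We make no claim of divergence for the logistic regression problems tested by Chen et al. Which common models can be unstable?
- Theorem 3.3 gives divergence in mean square for all time, and growth with high probability over long finite horizons. Do the iterates tend to infinity with positive probability?
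- How does the threshold move when several equations are sampled in each step?

# Appendix

Section A proves Theorem 3.1, Section B proves Theorem 3.3, and Section C proves the results of Section 4. Auxiliary notation is local to each section. For a tuple $v=(v_1,\dots,v_n)$ of vectors, we write

$$
\bar v=\frac1n\sum_iv_i,\qquad\tilde v_i=v_i-\bar v,\qquad\|v\|_n^2=\frac1n\sum_i\|v_i\|^2=\|\bar v\|^2+\|\tilde v\|_n^2 .
$$

## A Proof of Theorem 3.1

### A.1 An instability criterion for a linear iteration

Fix symmetric matrices $A_i$ and $H_i\succeq0$. The *linear iteration* is SAN or SANA with $\nabla f_j(w)$ replaced by $A_jw$ and $\nabla^2f_j(w)$ replaced by $H_j$.

Put $\pi'=\pi/(1-\pi)$. For $\lambda>0$, let $\theta=\pi'/(\lambda+\pi')$ for SAN and $\theta=1$ for SANA, and define

$$
T(\lambda)=\lambda I+\frac1n\sum_{i=1}^n\Big(\big(\delta+\tfrac1{n\lambda}\big)I+H_i\Big)^{-1}\Big(A_i-\frac\theta nI\Big).
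$$

This matrix does not depend on $\gamma$.

> **Lemma A.1.** Suppose that $T(\lambda)$ is singular for some $\lambda>0$, and let $\Lambda=1+\gamma(1-\pi)\lambda$. There is $w^0\neq0$ such that the linear iteration started from $w^0$ and $\alpha^0=0$ satisfies $\limsup_k\|\mathbb Ew^k\|^{1/k}\ge\Lambda$.

*Proof.* Let $X=(w,\alpha)$, $P_i=(\delta I+H_i)^{-1}$ and $u_i=P_i(A_iw-\alpha_i)$. Then

$$
\mathbb EX^{k+1}=\big(I+\gamma(1-\pi)G\big)\mathbb EX^k,
$$

where the linear map $G$ is defined by

$$
(GX)_w=-\bar u,\qquad(GX)_{\alpha_i}=\begin{cases}u_i/n-\pi'\bar\alpha&\text{for SAN},\\(u_i-\bar u)/n&\text{for SANA}.\end{cases}
$$

We first show that $\lambda$ is an eigenvalue of $G$. Take $w\ne0$ with $T(\lambda)w=0$, and set

$$
u_i=\Big(\big(\delta+\tfrac1{n\lambda}\big)I+H_i\Big)^{-1}\Big(A_i-\frac\theta nI\Big)w,\qquad\alpha_i=\frac{u_i}{n\lambda}+\frac{\theta w}n.
$$

Then $(\delta I+H_i)u_i=A_iw-\alpha_i$, so the two definitions of $u_i$ agree. The equation $T(\lambda)w=0$ says that $-\bar u=\lambda w$. It follows that $\bar\alpha=(\theta-1)w/n$. For SAN we have $\pi'(1-\theta)=\lambda\theta$. Hence, for both methods,

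$$
(GX)_{\alpha_i}=\frac{u_i}n+\frac{\lambda\theta w}n=\lambda\alpha_i .
$$

This proves that $GX=\lambda X$.

Next, let $B$ be the diagonal block of $I+\gamma(1-\pi)G$ acting on $\alpha$. Let $\mathbf P=\operatorname{Diag}(P_1,\dots,P_n)$, and let $\Pi$ be the orthogonal projector onto constant tuples. Then

$$
B=I-\gamma\big((1-\pi)\mathbf P/n+\pi\Pi\big)\ \text{ for SAN},\qquad B=I-\gamma(I-\Pi)\mathbf P/n\ \text{ for SANA}.
$$

We have $0\prec\mathbf P/n\preceq I$, and $(I-\Pi)\mathbf P$ is similar to $\mathbf P^{1/2}(I-\Pi)\mathbf P^{1/2}$. In both cases the spectrum of $B$ therefore lies in $[0,1]$.

Let $\xi=(\xi_w,\xi_\alpha)$ be a real left eigenvector of $G$ for $\lambda$. If $\xi_w=0$, then $\Lambda>1$ would be an eigenvalue of $B$. So $\xi_w\ne0$. Starting from $w^0=\xi_w$ and $\alpha^0=0$ gives

$$
\langle\xi,\mathbb EX^k\rangle=\Lambda^k\|\xi_w\|^2 .
$$

Suppose that $\mathbb Ew^k=O(t^k)$ for some $t\in(1,\Lambda)$. Then $\mathbb E\alpha^{k+1}=B\,\mathbb E\alpha^k+O(t^k)$, and so $\mathbb E\alpha^k=O(t^k)$. This contradicts the last display. ∎

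### A.2 An unstable choice of matrices

Define

$$
h=\frac L4,\qquad s=2+h,\qquad\vartheta=\frac L{4(4+L)}<\frac14,\qquad p=\frac{\lceil n/2\rceil}n\in\Big[\frac12,\frac23\Big],
$$

and the vectors

$$
e=(0,1),\qquad b=(-1,1),\qquad a=e-\tfrac12p\vartheta\,b,\qquad c=e-p\vartheta\,b.
$$

Note that $\|a\|,\|c\|\le1$ and $\|b\|^2=2$. For $\tau\ge0$, use two types of terms:

$$
\begin{aligned}
&\text{type I, }(1-p)n\text{ terms:}&&A_i=2\mu I+h\,ee^\top+h\,aa^\top,&&H_i=hI+\tau\,aa^\top,\\
&\text{type II, }pn\text{ terms:}&&A_i=2\mu I+h\,ee^\top+\tau\,bb^\top,&&H_i=hI+\tfrac h2\,bb^\top .
\end{aligned} \tag{6}
$$

> **Lemma A.2.** Under (3), there are $\tau\in(0,h)$ and $\lambda>1/(n+1)$ such that $T(\lambda)$ is singular.

*Proof.* Let $\lambda_0=1/n$ for SAN and $\lambda_0=1/(n+1)$ for SANA. In both cases $\delta+1/(n\lambda_0)=2$.

First take $\tau=0$. Then $(2I+H_i)^{-1}=I/s$ for type I. For type II, the Sherman–Morrison formula gives $(2I+H_i)^{-1}=(I-\vartheta bb^\top)/s$. The matrix $Q=I-p\vartheta bb^\top$ satisfies $0\preceq Q\preceq I$ and $Qe=c$. Therefore

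$$
sT(\lambda_0)=Z+hM,\qquad Z=s\lambda_0I+\Big(2\mu-\frac\theta n\Big)Q,\qquad M=ce^\top+(1-p)aa^\top .
$$

We have $\det[c,a]=p\vartheta/2$ and $\det[e,a]=-p\vartheta/2$. Since $p^2(1-p)\ge1/8$ on $[1/2,2/3]$,

$$
\det M=(1-p)\det[c,a]\det[e,a]\le-\frac{\vartheta^2}{32}.
$$

Because $s\lambda_0\ge1/n$ and $\theta\in[0,1]$, we have $0\preceq Z\preceq\zeta I$ with $\zeta=s/n+2\mu$. Condition (3) is exactly $\zeta\le h\vartheta^2/50$. In dimension two, the adjugate of $Z$ has the same norm as $Z$. Thus

$$
\begin{aligned}
\det(Z+hM)&=\det Z+h\operatorname{tr}\big(\operatorname{adj}(Z)M\big)+h^2\det M\\
&\le\zeta^2+\tfrac32h\zeta-\frac{h^2\vartheta^2}{32}\\
&\le h^2\vartheta^2\Big(\frac{\vartheta^2}{2500}+\frac3{100}-\frac1{32}\Big)<0 .
\end{aligned}
$$

By continuity, $\det T(\lambda_0)<0$ for some $\tau\in(0,h)$. Fix this $\tau$. The function $\det T$ is continuous on $(0,\infty)$. It tends to $+\infty$ as $\lambda\to\infty$, since $T(\lambda)=\lambda I+O(1)$. Hence it vanishes at some $\lambda>\lambda_0$. ∎

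### A.3 Realizing the linear iteration by a GLM

Prescribing derivatives at the iterates is a classical way to build worst-case examples; see Cartis et al. (2010). We need a version that preserves curvature bounds.

> **Lemma A.3.** Let $J$ be an open interval, let $m,q\in J$, and let $S\subset\mathbb R$ be finite. There is $\phi\in C^\infty(\mathbb R)$ with bounded third derivative such that $\phi''(\mathbb R)\subset J$ and, for all $t\in S$,
> $$
> \phi'(t)=mt,\qquad\phi''(t)=q .
> $$

*Proof.* For any $\epsilon>0$, there is an even $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=1$, $-\epsilon\le\psi\le1$ and $\int\psi=0$. One takes a sufficiently narrow peak at $0$ and balances it by two shallow negative bumps. The primitive $\Psi(t)=\int_{-\infty}^t\psi$ vanishes at $0$ and outside $(-1,1)$.

Choose $r>0$ less than half the smallest gap in $S$, and put

$$
\phi'(t)=mt+(q-m)\,r\sum_{t_0\in S}\Psi\Big(\frac{t-t_0}r\Big).
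$$

The prescribed values hold. Moreover, $\phi''$ lies between $m-\epsilon(q-m)$ and $q$, and so lies in $J$ for small $\epsilon$. ∎

*Proof of Theorem 3.1.* Take the matrices (6) with $\tau$ from Lemma A.2, and take $w^0$ from Lemma A.1. Fix $K$. The linear iteration can reach only finitely many points $w=(x,y)$ in at most $K$ steps. Let $S$ consist of $0$ and of the values $x$, $y$, $\langle a,w\rangle$, $\langle b,w\rangle$ at these points.

Condition (3) implies $\mu<L/8$, so Lemma A.3 applies with the following data.

| Function | $m$ | $q$ | $J$ |
|---|---|---|---|
| $R_1$ | $2\mu$ | $h$ | $(\mu,L/2)$ |
| $R_2$ | $2\mu+h$ | $h$ | $(\mu,L/2)$ |
| $\phi_{\rm I}$ | $h$ | $\tau$ | $(0,L/2)$ |
| $\phi_{\rm II}$ | $\tau$ | $h/2$ | $(0,L/4)$ |

According to its type, let $f_i(w)$ be

$$
\phi_{\rm I}(\langle a,w\rangle)+R_1(x)+R_2(y)\qquad\text{or}\qquad\phi_{\rm II}(\langle b,w\rangle)+R_1(x)+R_2(y).
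$$

This is a regularized GLM. It lies in $\mathcal F(\mu,L)$ because $\|a\|^2\le1$ and $\|b\|^2=2$. Also $\nabla f_i(0)=0$, so $w^*=0$ and $\Delta_0=\|w^0\|^2$.

At every reachable point, $\nabla f_i(w)=A_iw$ and $\nabla^2f_i(w)=H_i$. By induction, the method on this model agrees with the linear iteration for $K$ steps, on every sample path. Lemmas A.1 and A.2 give the claimed growth. Finally, Jensen's inequality gives $\mathcal E_K\ge\|\mathbb Ew^K\|^2/\|w^0\|^2$, so $\varrho>1$. ∎

## B Proof of Theorem 3.3

All constants in $O(\cdot)$ are absolute, and $\varepsilon$ is sufficiently small.

The Hessian of (4) has determinant $48\phi_\tau''\varepsilon^2$ and trace at most $(48+\phi_\tau'')(1+16\varepsilon^2)$. Since $\phi_\tau''\in[1,151]$, its eigenvalues lie in $[\varepsilon^2/2,200]$.

### B.1 One Newton step

Suppose that the sampled index $j$ has type $(\sigma,\tau)$. Put

$$
t=y+3\sigma\varepsilon x,\qquad p=\frac1{49+\phi_\tau''(t)}=\frac{5+3\tau\cos t}{400}.
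$$

The mean of $1/(5\pm3\cos t)$ over a period is $1/4$. Hence $\phi_\tau'(t)=51t+O(1)$, and

$$
\nabla f_j(w)=\begin{pmatrix}1227\,\varepsilon^2x+345\,\sigma\varepsilon y+O(\varepsilon)\\345\,\sigma\varepsilon x+99\,y+O(1)\end{pmatrix}.
$$

The Hessian has diagonal entries $O(\varepsilon^2)$ and $48+\phi_\tau''$, and off-diagonal entry $\sigma\varepsilon(192+3\phi_\tau'')$. Also $\delta=1+O(\varepsilon^2)$ and $(192+3\phi_\tau'')p=3+45p$. Therefore

$$
(\delta I+\nabla^2f_j(w))^{-1}=\begin{pmatrix}1+O(\varepsilon^2)&-\sigma\varepsilon(3+45p)+O(\varepsilon^3)\\-\sigma\varepsilon(3+45p)+O(\varepsilon^3)&p+O(\varepsilon^2)\end{pmatrix}.
$$

Multiplying out, the two coordinates of $u_j$ are

$$
\begin{aligned}
u_{j,x}&=(192-15525p)\,\varepsilon^2x+\sigma(48-4455p)\,\varepsilon y+O\big(\varepsilon^4|x|+\varepsilon^3|y|+\varepsilon+\|\alpha_j\|\big),\\
u_{j,y}&=99p\,y+O\big(\varepsilon|x|+\varepsilon^2|y|+1+\|\alpha_j\|\big).
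\end{aligned} \tag{7}
$$

For fixed $w$ and $\sigma$, the argument $t$ does not depend on $\tau$. The average of $p$ over $\tau$ is thus exactly $1/80$, and the average of $p^2$ is at most $1.36/80^2$. Averaging over the four types gives, for every $w$ and every $\gamma\in(0,1]$,

$$
\mathbb E_j\big[(192-15525p)\,\varepsilon^2x+\sigma(48-4455p)\,\varepsilon y\big]=-\tfrac{33}{16}\varepsilon^2x, \tag{8}
$$

$$
\mathbb E_j(1-99\gamma p)^2\le1-2.475\gamma+2.083\gamma^2\le(1-\gamma/6)^2. \tag{9}
$$

### B.2 Induction on second moments

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Let $\alpha^k$ be the table just before Newton step $k+1$, and set

$$
X_k=\|x^k\|_2,\qquad Y_k=\|y^k\|_2,\qquad\Gamma_k=\big(\mathbb E\|\alpha^k\|_n^2\big)^{1/2}.
$$

We prove by induction that

$$
X_k\ge\varepsilon^{-2},\qquad Y_k\le K\varepsilon X_k,\qquad\Gamma_k\le\varepsilon^3X_k. \tag{10}
$$

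Here $K\ge1$ is an absolute constant chosen below, and we require $K^2\varepsilon\le1$. Under this requirement, the implied constants do not depend on $K$. The bounds hold at $k=0$. Assume them at $k$, and write $\gamma=\gamma_k$.

Since $j$ is uniform and independent of the past, $\mathbb E\|\alpha_j^k\|^2=\Gamma_k^2$. The two remainders in (7) therefore have $L^2$ norms $O(\varepsilon^3X_k)$ and $O(\varepsilon X_k)$.

*The coordinate $x$.* By (7) and (8),

$$
x^{k+1}=\big(1+\tfrac{33}{16}\gamma\varepsilon^2\big)x^k+\gamma\xi+\gamma\xi'.
$$

Here $\xi$ has conditional mean zero, $\|\xi\|_2=O(K\varepsilon^2X_k)$, and $\|\xi'\|_2=O(\varepsilon^3X_k)$. The variables $\xi$ and $x^k$ are orthogonal in $L^2$, and $\gamma^2K^2\varepsilon^4\le\gamma\varepsilon^3$. Hence

$$
\begin{aligned}
X_{k+1}&=\big(1+\tfrac{33}{16}\gamma\varepsilon^2\big)X_k+O(\gamma\varepsilon^3X_k),\\
\mathbb Ex^{k+1}&=\big(1+\tfrac{33}{16}\gamma\varepsilon^2\big)\mathbb Ex^k+O(\gamma\varepsilon^3X_k).
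\end{aligned} \tag{11}
$$

For small $\varepsilon$, this implies

$$
X_{k+1}\ge(1+2\gamma\varepsilon^2)X_k\ge e^{\gamma\varepsilon^2}X_k. \tag{12}
$$

*The coordinate $y$.* By (7) and (9), there is an absolute constant $C_1$ such that

$$
Y_{k+1}\le(1-\gamma/6)Y_k+C_1\gamma\varepsilon X_k .
$$

With $K=\max\{1,6C_1\}$, we obtain $Y_{k+1}\le K\varepsilon X_k\le K\varepsilon X_{k+1}$.

*The table.* A Newton step changes $\|\alpha\|_n^2$ by $(2\gamma\langle\alpha_j,u_j\rangle+\gamma^2\|u_j\|^2)/n$. Both $\alpha_j$ and $u_j$ have $L^2$ norm $O(X_k)$. The averaging steps of SAN and the centering in SANA leave $w$ fixed and do not increase $\|\alpha\|_n$. Using $n\ge\varepsilon^{-9}$ and (12),

$$
\Gamma_{k+1}^2\le\Gamma_k^2+O(\gamma X_k^2/n)\le\varepsilon^6X_k^2\big(1+O(\gamma\varepsilon^3)\big)\le\varepsilon^6X_{k+1}^2 .
$$

This completes the induction. Iterating (12) gives $X_k\ge e^{t_k}x^0$, which is the first claim.

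For the second claim, let $q_k=\mathbb Ex^k/X_k\in[-1,1]$. Then $q_0=1$, and (11) gives $q_{k+1}=q_k+O(\gamma_k\varepsilon^3)$. Consequently

$$
\mathbb E(x^k-X_k)^2=2(1-q_k)X_k^2=O(\varepsilon t_k)X_k^2 .
$$

Markov's inequality gives $\mathbb P(x^k<X_k/2)=O(\varepsilon t_k)$. ∎

## C Proofs for the results in Section 4

### C.1 Proof of Theorem 4.1

The proof combines squared table errors, as in Shalev-Shwartz (2015), with a randomly refreshed reference point, as in Kovalev et al. (2020).

Normalize $f(w^*)=0$. We may assume $L\ge1/(40n)$, since raising $L$ to this value preserves all hypotheses. Set

$$
\beta=\frac\mu\nu\le1,\qquad\omega=\frac1{40L}\le n.
$$

Note that $\beta/\mu=1/\nu\le n$ and $n/\beta=N$.

**A reference point.** For SAN, let $z=w+n\bar\alpha$. Newton steps leave $z$ unchanged. Since $\gamma=1$, an averaging step sets $z=w$.

For SANA, let $z^0=w^0$ and insert idle iterations. At each iteration, with probability $1/(n+1)$, we only set $z\leftarrow w$. Otherwise we perform a SANA iteration and keep $z$. We remove the idle iterations at the end.

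In both processes, an iteration is with probability $1/(n+1)$ a *reset*, which sets $z\leftarrow w$ and centers the table. With $e=w-z$, we have $n\bar\alpha=-e$ for SAN and $\bar\alpha=0$ for SANA. In both cases,

$$
\langle e,\bar\alpha\rangle=-n\|\bar\alpha\|^2,\qquad n\|\bar\alpha\|\le\|e\|. \tag{13}
$$

For a function $V$ of the state, let $\mathcal LV=\frac{n+1}n\big(\mathbb E[V^{k+1}\mid\text{past}]-V^k\big)$. This is the mean change of $V$ in a Newton step, plus $1/n$ times its change in a reset.

Define

$$
r_i=\nabla f_i(w)-\alpha_i,\qquad s_i=\alpha_i-\nabla f_i(z),\qquad g_i=r_i+s_i,\qquad u_i=P_ir_i,
$$

$$
R=\|r\|_n,\qquad U=\|u\|_n,\qquad D=f(z)-f(w)+\langle\nabla f(w),e\rangle .
$$

Then $\bar r=\nabla f(w)-\bar\alpha$, and

$$
\|\bar u-\bar r\|\le\|u-r\|_n\le\eta R,\qquad U\le(1+\eta)R,\qquad\frac\mu2\|e\|^2\le D,\qquad\|g\|_n^2\le2LD. \tag{14}
$$

The last bound is the average over $i$ of

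$$
\|\nabla f_i(w)-\nabla f_i(z)\|^2\le2L\big(f_i(z)-f_i(w)-\langle\nabla f_i(w),z-w\rangle\big),
$$

which holds for convex $L$-smooth functions (Nesterov, 2004, Theorem 2.1.5).

**Four estimates.**

(a) Let $V_1=nf(z)+\frac12\|e\|^2$. By (13) and (14),

$$
\begin{aligned}
\mathcal LV_1&=-\langle e,\bar u\rangle+\tfrac12U^2+f(w)-f(z)-\frac{\|e\|^2}{2n}\\
&\le-D-\frac{\|e\|^2}{2n}-n\|\bar\alpha\|^2+\eta R\|e\|+\tfrac12U^2 .
\end{aligned}
$$

Young's inequality gives

$$
\eta R\|e\|\le\frac\nu4\|e\|^2+\frac{\eta^2R^2}\nu\le\frac D2+\frac{\|e\|^2}{4n}+\frac{\eta^2R^2}\nu .
$$

Hence

$$
\mathcal LV_1\le-\frac D2-\frac{\|e\|^2}{4n}-n\|\bar\alpha\|^2+\frac{\eta^2R^2}\nu+\tfrac12U^2. \tag{15}
$$

(b) Let $V_2=\frac12\|w-w^*\|^2+\frac n2f(z)$. By strong convexity,

$$
\begin{aligned}
-\langle w-w^*,\bar u\rangle&\le-f(w)-\frac\mu2\|w-w^*\|^2+\|w-w^*\|\big(\|\bar\alpha\|+\eta R\big)\\
&\le-f(w)+\frac{\|\bar\alpha\|^2+\eta^2R^2}\mu .
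\end{aligned}
$$

The reset contributes $\frac12(f(w)-f(z))$. Therefore

$$
\mathcal LV_2\le-\tfrac12\big(f(w)+f(z)\big)+\frac{\|\bar\alpha\|^2+\eta^2R^2}\mu+\tfrac12U^2. \tag{16}
$$

(c) Let $V_3=n\|\tilde s\|_n^2$, which is unaffected by a common shift of the table. A Newton step changes it by $2\langle\tilde s_j,u_j\rangle+(1-1/n)\|u_j\|^2$. Since $\tilde s$ has mean zero and $\tilde g=\tilde r+\tilde s$,

$$
\frac2n\sum_j\langle\tilde s_j,r_j\rangle=\|\tilde g\|_n^2-\|\tilde s\|_n^2-\|\tilde r\|_n^2 .
$$

Replacing $r_j$ by $u_j$ on the left adds at most $2\eta R\|\tilde s\|_n\le\eta R^2+\eta\|\tilde s\|_n^2$. A reset replaces $\tilde s$ by $-\tilde r$, and so contributes $\|\tilde r\|_n^2-\|\tilde s\|_n^2$. Thus

$$
\mathcal LV_3\le\|g\|_n^2-(2-\eta)\|\tilde s\|_n^2+\eta R^2+U^2. \tag{17}
$$

(d) Let $V_4=2f(w)+n\|\bar\alpha\|^2$. A Newton step adds $u_j/n$ to $\bar\alpha$ in SAN, while $\bar\alpha$ stays zero in SANA. By smoothness, $V_4$ changes by at most $-2\langle\bar r,u_j\rangle+(L+1/n)\|u_j\|^2$ in both cases. A reset does not increase it. Hence

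$$
\mathcal LV_4\le-2\|\bar r\|^2+2\eta R^2+(L+1/n)U^2. \tag{18}
$$

**The Lyapunov function.** Let

$$
\Phi=V_1+\beta V_2+\omega(V_3+V_4),
$$

and add (15)–(18) with these weights. The terms in $\|\bar\alpha\|^2$ have a nonpositive sum, since $\beta/\mu\le n$. The terms in $R^2$ and $U^2$ sum to at most $\omega R^2$ times

$$
\frac{80L\eta^2}\nu+3\eta+(1+\eta)^2\Big(1+41L+\frac1n\Big)\le0.08+0.015+1.011\cdot1.305<\frac32 .
$$

Moreover,

$$
R^2=\|\bar r\|^2+\|\tilde g-\tilde s\|_n^2\le\|\bar r\|^2+\tfrac54\|\tilde s\|_n^2+5\|g\|_n^2 .
$$

It follows that

$$
\mathcal L\Phi\le-\frac D2-\frac{\|e\|^2}{4n}-\frac\beta2\big(f(w)+f(z)\big)+\omega\Big(\tfrac{17}2\|g\|_n^2-\big(\tfrac18-\eta\big)\|\tilde s\|_n^2-\tfrac12\|\bar r\|^2\Big).
$$

By (14), $\frac{17}2\omega\|g\|_n^2\le\frac{17}{40}D$. Also $\frac18-\eta\ge\frac19$. So $\mathcal L\Phi\le-W$, where

$$
W=\frac{\|e\|^2}{4n}+\frac\beta2\big(f(w)+f(z)\big)+\frac\omega9\|\tilde s\|_n^2 .
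$$

Using $\frac\beta2\|w-w^*\|^2\le nf(w)$, $\omega\le n$ and (13), we also have

$$
\Phi\le3n\big(f(w)+f(z)\big)+\tfrac32\|e\|^2+\omega n\|\tilde s\|_n^2\le9NW. \tag{19}
$$

Since $n/(n+1)\ge9/10$, the sequence $(1-\frac1{10N})^{-k}\Phi^k$ is a nonnegative supermartingale. For SAN this gives

$$
\mathbb E\Phi^k\le\Big(1-\frac1{10N}\Big)^k\Phi^0 .
$$

For SANA, apply optional stopping at the time of the $k$-th Newton step. This time is almost surely finite and at least $k$, so the same bound holds after $k$ true iterations.

Finally, $\bar\alpha^0=0$ gives $z^0=w^0$. By (19),

$$
\Phi^0\le(3nL+2\omega nL^2)\|w^0-w^*\|^2+2\omega\sum_i\|\alpha_i^0-\nabla f_i(w^*)\|^2\le2n\Delta_0 .
$$

Since $\Phi\ge\frac\beta2\|w-w^*\|^2$ and $n/\beta=N$, the bound (5) follows. ∎

### C.2 Proof of Corollary 4.2

The eigenvalues of $(\delta I+\nabla^2f_j(w))^{-1}$ lie in $[1/(1+L),\,n/(n-1)]$. We may therefore take $\eta=\max\{L,1/(n-1)\}\le1/200$.

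If $\eta=L$, then $\eta^2L\le\nu/1000$ by hypothesis. Otherwise,

$$
\eta^2L\le\frac1{200(n-1)^2}\le\frac1{1000n}\le\frac\nu{1000}.
$$

In both cases Theorem 4.1 applies. ∎

### C.3 Proof of Proposition 4.3

We use two problems in dimension one.

First, let $f_i(w)=\mu w^2/2$ for $i<n$, let $f_n(w)=\mu(w-1)^2/2$, and start from $w^0=0$. The state does not move until index $n$ is drawn, while $w^*=1/n$. Hence $\varrho\ge1-1/n$, which gives $\mathcal N\ge n-1\ge n/2$.

Second, let $f_i(w)=\mu w^2/2$ for all $i$, and start from $w^0=1$. For SANA, since $\delta\ge1/2$,

$$
\mathbb Ew^k=\Big(1-\frac{\gamma\mu}{\delta+\mu}\Big)^k\ge(1+2\mu)^{-k}.
$$

For SAN, put $z=w+n\bar\alpha$. The means evolve by

$$
w\mapsto w-\frac{\gamma(1-\pi)}{1+\mu}\Big(\mu w+\frac{w-z}n\Big),\qquad z\mapsto z+\gamma\pi(w-z).
$$

The matrix of this map has nonnegative entries and row sums at least $1/(1+\mu)$. Since $(w^0,z^0)=(1,1)$, we get $\mathbb Ew^k\ge(1+\mu)^{-k}$.

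For both methods, Jensen's inequality gives $\varrho\ge(1+2\mu)^{-2}$, so $\mathcal N\ge1/(4\mu)$. Combining the two bounds yields $n+1/\mu\le6\mathcal N$. ∎

### C.4 Proof of Theorem 4.4

*Part 1.* We check (3) and apply Theorem 3.1. If $L\le1$, the left side of (3) is at most $4.5\nu\le L^3/48000$, and the right side is at least $L^3/40000$. If $L\ge1$, the left side is at most $L(4/\kappa+4.5/n)\le8.5\cdot10^{-6}L$, and the right side is at least $L/40000$.

*Part 2.* The hypotheses give $L^3\le10^{-9}(L+1)$, which implies $L\le1/200$. Corollary 4.2 gives the upper bound, and Proposition 4.3 gives the lower bound.

*Part 3.* Rescaling preserves $\kappa$, so Parts 1 and 2 apply to $(t\mu,tL)$.

For the upper bound, choose $t$ with $tL=n^{-1/3}/10$. Part 2 gives $\mathcal N\le10(n+10n^{1/3}\kappa)$.

For the lower bound, consider any $t,\gamma,\pi$ with $\mathcal N<\infty$, and write $\mu'=t\mu$. By Part 1, $\kappa\mu'<60(\mu'+1/n)^{1/3}$. Therefore

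$$
n^{1/3}\kappa<\frac{60\,(n\mu'+1)^{1/3}}{\mu'}\le60\Big(n+\frac1{\mu'}\Big).
$$

Proposition 4.3 now gives

$$
n+n^{1/3}\kappa\le61\Big(n+\frac1{\mu'}\Big)\le366\,\mathcal N ,
$$

which proves the lower bound. ∎
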